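# Shattering Hard-to-Flip Samples with the Least Disagree Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The least disagree metric (LDM) measures how much a classifier must change, in probability, before its prediction at a given sample flips. It was proposed as a replacement for the geometric margin. A large margin limits the number of samples that can be shattered, whatever the dimension. This paper asks whether a large LDM does the same, and answers the question for binary linear classifiers on $\mathbb R^d$. For independent features, the largest number of samples that can be shattered with LDM above a small level $r$ is $\Theta(\min\{d,\ r^{-3}\log(2+dr^3)\})$. The upper bound needs no moment assumption. The exponent $3$, in place of the margin exponent $2$, is attained by i.i.d. features. For arbitrary features there is a sharp threshold: at every level $r<1/4$ some distribution allows $\Omega_r(d)$ samples to be shattered, while at $r\ge 1/4$ no distribution allows two.

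## 1 Introduction

The margin of a sample has two roles in learning. A small margin marks the sample as uncertain, and so as worth querying. A large margin limits capacity: linear classifiers shatter at most $\gamma^{-2}$ samples with normalized Euclidean margin $\gamma$, in any dimension.

Cho et al. (2024) introduced the *least disagree metric* (LDM) for the first role. It replaces the distance to the decision boundary by the smallest probability mass on which a classifier must change in order to flip the sample. They show that LDM orders samples as the margin does for linear classifiers on the uniform disc. In deep networks they estimate it by perturbing the last linear layer.

This paper studies the second role: *how many samples can be labeled in all possible ways while every label remains hard to flip?* The question is not a standard margin question, because LDM refers to no norm and its geometry changes from one classifier to another. To our knowledge it has not been considered; Appendix A reviews the closest work. The contributions are as follows:

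- The optimal bound for independent features, up to absolute constants, jointly in the dimension and the LDM level. The dependence on the level is cubic.
- A sparsification theorem behind this bound. On samples with LDM above $r$, every linear classifier is reproduced by a random one that reads $O(r^{-3})$ features on average.
- A sharp threshold at $1/4$ for arbitrary features. Below it, a constant LDM can coexist with an exponentially small margin under every feature map.

## 2 Shattering with LDM

This section defines the capacity notion and records three elementary properties of LDM. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Definition of $r$-Shattering

Let $X\sim\mathcal D$ be a random vector in $\mathbb R^d$, whose coordinates we call features. The hypothesis space $\mathcal H$ consists of the classifiers $h_f=\operatorname{sign}f$, where $f(x)=w\cdot x+b$ is not identically zero and $\operatorname{sign}0=+1$. The disagree metric and the LDM of Cho et al. (2024) are
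$$
\rho(h,g)=\mathbb P[h(X)\ne g(X)],\qquad L(g,x)=\inf\{\rho(h,g):h\in\mathcal H,\ h(x)\ne g(x)\}.
$$

The following assumption is in force everywhere, and all our constructions satisfy it.

**Assumption 1.** $\mathcal D$ has a density.

**Definition 1.** Samples $x_1,\dots,x_m\in\mathbb R^d$ are **$r$-shattered** if for every $y\in\{\pm1\}^m$ there is $g\in\mathcal H$ with $g(x_j)=y_j$ and $L(g,x_j)>r$ for all $j$. The largest such $m$ is denoted $\mathrm{VC}_r(\mathcal D)$.

This is the VC dimension of the partial concept class obtained by leaving each $g$ undefined where $L(g,\cdot)\le r$. It therefore governs PAC learning from samples of large LDM (Alon et al., 2021). Always $\mathrm{VC}_r(\mathcal D)\le d+1$.

For comparison, take homogeneous classifiers and a standard Gaussian $X$. Then $\rho$ is the angle between weight vectors divided by $\pi$, so
$$
L(g,x)=\frac1\pi\arcsin\frac{|w\cdot x|}{\|w\|_2\|x\|_2}.
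$$
The classical margin bound shows that only $O(r^{-2})$ samples can be $r$-shattered in this case.

### 2.2 Elementary Properties

**Lemma 1.** Let $g=h_f$ and $x\in\mathbb R^d$.

(a) If $f(x)=0$, then $L(g,x)=0$.

(b) If $f(x)\ne0$, then $L(g,x)=\inf\{\rho(h_{f'},g):f'\not\equiv0,\ f'(x)f(x)\le0\}$.

(c) If $L(g,x)>r$ and an affine function $u$ satisfies $\mathbb P[|f(X)|\le|u(X)|]\le r$, then $|u(x)|\le|f(x)|$.

*Proof.* If $f'\not\equiv0$, then $f'(X)\neq0$ almost surely, so $\rho(h_{f'\pm\eta},h_{f'})\to0$ as $\eta\downarrow0$. When $f'(x)=0$, the classifiers $h_{f'\pm\eta}$ give $x$ opposite labels. This proves (a) and (b).

If $|u(x)|>|f(x)|$, then $h_{f+u}$ and $h_{f-u}$ give $x$ opposite labels. Both agree with $g$ wherever $|f|>|u|$, which proves (c). $\square$

## 3 Independent Features

This section determines the worst-case capacity under the following assumption.

**Assumption 2.** The features $X_1,\dots,X_d$ are independent.

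The features may have different laws, and they need not be symmetric or have any moments.

### 3.1 The Optimal Bound

The following theorem is proved in Appendix C.

**Theorem 1.** Let $\Gamma(d,r)=\min\{d,\ r^{-3}\log(2+dr^3)\}$.

(a) Under Assumption 2, $\mathrm{VC}_r(\mathcal D)\le C\,\Gamma(d,r)$ for every $r\in(0,1)$.

(b) There is an absolute constant $r_0>0$ such that, for every $d$ and every $r\in(0,r_0]$, some $\mathcal D$ satisfies $\mathrm{VC}_r(\mathcal D)\ge c\,\Gamma(d,r)$. Its features are i.i.d., each a symmetric mixture of three Gaussians.

The upper bound comes from a statement about individual classifiers, proved in Appendix B.

**Theorem 2.** Under Assumption 2, for every $g=h_f$ and $r\in(0,1)$ there is a random affine function $\tilde f$ that depends on at most $Cr^{-3}$ features in expectation and satisfies
$$
\mathbb E\big(\tilde f(x)-f(x)\big)^2\le\frac{f(x)^2}{100}\qquad\text{for every }x\text{ with }L(g,x)>r.
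$$

The law of $\tilde f$ does not depend on $x$, and the number of features does not depend on $d$.

### 3.2 Why the Exponent Is Three

**Motivation.** Let $f$ be the sum of $N$ features. Suppose each feature is a tiny Gaussian noise plus a jump of $\pm1$ that occurs with probability $1/N$. Perturb the weights by a vector $u$, at a cost of at most $r$ in disagreement. Up to rescaling the classifier, two constraints arise.

1. With constant probability no feature jumps, and the Gaussian noise decides the label. This forces $\|u\|_2\le Cr\sqrt N$.
2. With constant probability two jumps cancel exactly. Changing the ratio of their weights destroys the cancellation. In the limit of small noise, this forces $u$ to have at most $CrN$ nonzero entries.

Together these give $\|u\|_1\le Cr^{3/2}N$. A normalized $\ell_1$ margin of order $r^{3/2}$ thus suffices for LDM $r$, and its inverse square is $r^{-3}$.

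**Gaussian scale mixtures.** The exponent returns to $2$ for a broad family without such cancellations, including centered Laplace, Student and symmetric stable features. The proof is in Appendix E.

**Proposition 1.** Let $X_i=R_iG_i$, where $G$ is standard Gaussian and $R\in(0,\infty)^d$ is independent of $G$. Then $\mathrm{VC}_r(\mathcal D)\le Cr^{-2}\log(2+dr^2)$ for $r\in(0,1)$.

## 4 Arbitrary Features

This section drops independence. The results are proved in Appendix D.

**Theorem 3.**

(a) If $r\ge1/4$, then $\mathrm{VC}_r(\mathcal D)\le1$ for every $\mathcal D$.

(b) If $0<r<1/4$, there is $c_r>0$ such that, for all large $d$, some $\mathcal D$ on $\mathbb R^d$ has $\mathrm{VC}_r(\mathcal D)\ge c_rd$.

**Construction Details.** The weights of each classifier store an error-correcting encoding of the desired labels. A draw from $\mathcal D$ tests one block of the encoding. Any small fixed fraction of the blocks determines every label by a real linear formula, so flipping one label corrupts almost all blocks. Each corrupted block causes disagreement with probability at least nearly $1/4$.

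The construction also separates LDM from every Hilbert-space margin.

**Corollary 1.** For $0<r<1/4$ there is $c_r>0$ such that, for all large $d$, some $\mathcal D$ on $\mathbb R^d$ has the following property. Let $\Phi$ and $\Psi$ be any maps from $\mathbb R^d$ and $\mathcal H$ into the unit ball of a Hilbert space. If $g(x)\langle\Psi(g),\Phi(x)\rangle\ge\gamma$ whenever $L(g,x)>r$, then $\gamma\le2^{-c_rd}$.

## 5 Conclusion

Whether LDM limits capacity depends on the distribution of the features. At a fixed small level, the worst-case capacity is logarithmic in the dimension for independent features and linear for arbitrary features. Even in the independent case, it obeys a cubic law in $1/r$ where the margin obeys a quadratic one.

These results concern binary linear classifiers and worst-case samples; they do not bound the label complexity of LDM-based querying. Two open directions are the multiclass analogue and the best constant $c_r$ in Theorem 3 as $r\uparrow1/4$. Our construction gives $c_r=2^{-O(1/(1/4-r))}$.

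# Appendix

## A Related Work

*Disagreement regions.* Up to boundary conventions, $\{x:L(g,x)\le r\}$ is the disagreement region of the $\rho$-ball of radius $r$ around $g$. Its probability defines the disagreement coefficient (Hanneke, 2014), and its complement appears in learning under poisoning (Balcan et al., 2022). Balcan and Long (2013) compare $\rho$ with the angle under isotropic log-concave distributions, which reduces LDM to a margin for homogeneous classifiers. No such comparison holds for general independent features.

*Margins.* Schapire et al. (1998) obtain complexity of order $\gamma^{-2}\log d$ for $\ell_1$ margins by random sparsification, an idea that goes back to Maurey (Pisier, 1981). We use the same sampling step; the new part is deriving its variance bound from LDM. Ivanov et al. (2026) bound shattering with a margin through the type of a Banach space. Ashlagi et al. (2026) study abstract margin classes, including classes that do not embed in Banach spaces.

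*Halfspaces under product distributions.* Diakonikolas and Servedio (2009) use anti-concentration to approximate halfspaces on the cube, and Gopalan et al. (2010) analyze product distributions under moment conditions. Their guarantees concern a random input, whereas Theorem 2 holds at every sample of large LDM. Our Lemma 2 uses the level-set method of Halász (1977). It combines this with the fact that iterated sums of a dense set contain a long interval, a continuous analogue of a theorem of Sárközy (1989).

*Codes.* Theorem 3 uses the codes of Gallager (1963) over the reals and the distance amplification of Alon et al. (1992). Its block test gives symbols random priorities, as in min-wise hashing (Broder, 1997).

## B Proof of Theorem 2: Large LDM Permits Sparsification

Write $f(x)=w\cdot x+b$. Discard the features of weight zero and index the others by $[n]$. If $n=0$, take $\tilde f=f$. Put $Y_i=w_iX_i$ and $\alpha=r/3$. For nonempty $I\subseteq[n]$, define
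$$
Q_I(t)=\sup_a\mathbb P\Big[\Big|\sum_{i\in I}Y_i-a\Big|\le t\Big].
$$
By Assumption 1, $Q_I$ is continuous and increases weakly from $0$ to $1$. Let $t(I)>0$ be the least $t$ with $Q_I(t)=\alpha$, and let $t(\emptyset)=0$.

**Splitting the features.** Let $i_0$ be the least $i\in[n]$ with $t(\{1,\dots,i\})\ge t(\{i+1,\dots,n\})$. Both $I=\{i:i<i_0\}$ and $I=\{i:i>i_0\}$ satisfy $t(I)\le t(I^c)$. We keep feature $i_0$ and treat these two sets separately.

Fix one of them that is nonempty, and put $t=t(I)$. Then
$$
Q_I(t)=\alpha,\qquad Q_{I^c}(t)\le\alpha. \tag{1}
$$

**Choosing a scale.** Let $Y_i'$ be an independent copy of $Y_i$. Lemma 2 below gives $k\in[1,C\alpha^{-2}]$ such that
$$
s=\frac{t}{\alpha k},\qquad \phi_i=\mathbb E\min\Big\{\frac{(Y_i-Y_i')^2}{s^2},1\Big\}>0\qquad\text{satisfy}\qquad\sum_{i\in I}\phi_i\le Ck. \tag{2}
$$
By Fubini's theorem there are numbers $m_i$ with $\mathbb E\min\{(Y_i-m_i)^2/s^2,1\}\le\phi_i$. Define
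$$
T_i=(Y_i-m_i)\,\mathbb I[|Y_i-m_i|\le s],\qquad z_i(x)=w_ix_i-m_i-\mathbb ET_i.
$$
Then $\operatorname{Var}T_i\le s^2\phi_i$. Moreover, $z_i(X)=T_i-\mathbb ET_i$ outside an event of probability at most $\phi_i$.

**Perturbations of small cost.** Consider $u=\sum_{i\in A}\lambda_iz_i$, where $A\subseteq I$ and
$$
\sum_{i\in A}\phi_i\le\alpha,\qquad s^2\sum_{i\in A}\lambda_i^2\phi_i\le t^2. \tag{3}
$$
Let $U=\sum_{i\in A}\lambda_i(T_i-\mathbb ET_i)$. Then $\mathbb P[u(X)\ne U]\le\alpha$ and $\mathbb E|U|\le t$.

Condition on the features in $I$, which determine $U$. An interval of radius $|U|$ is covered by at most $1+|U|/t$ intervals of radius $t$. Independence and (1) therefore give
$$
\mathbb P[|f(X)|\le|u(X)|]\le\alpha+\mathbb E\,Q_{I^c}(|U|)\le\alpha+\alpha\Big(1+\frac{\mathbb E|U|}{t}\Big)\le r.
$$

Now let $L(g,x)>r$. Lemma 1(c) gives $|u(x)|\le|f(x)|$. Maximizing over the coefficients allowed by (3) yields
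$$
\sum_{i\in A}\frac{z_i(x)^2}{\phi_i}\le\frac{s^2}{t^2}f(x)^2=\frac{f(x)^2}{\alpha^2k^2}. \tag{4}
$$

**Sampling.** Keep every $i\in I$ with $\phi_i>\alpha$. By (2), there are at most $Ck/\alpha\le C\alpha^{-3}$ of them. Let $J$ be the set of remaining indices in $I$.

Starting from singletons, merge groups in $J$ as long as the merged group has $\phi$-sum at most $\alpha$. At the end, all groups except possibly one have sum above $\alpha/2$. Hence there are at most $C_1k/\alpha$ groups, for an absolute constant $C_1$. Summing (4) over them gives
$$
\sum_{i\in J}\frac{z_i(x)^2}{\phi_i}\le\frac{C_1f(x)^2}{\alpha^3k}. \tag{5}
$$

For $i\in J$, take independent Bernoulli variables $\xi_i$ with means
$$
\pi_i=\min\Big\{1,\frac{200C_1\phi_i}{\alpha^3k}\Big\}.
$$
Add the centered random function $\sum_{i\in J}(\xi_i/\pi_i-1)z_i$ to $f$. This removes feature $i$ whenever $\xi_i=0$. By (2), $\sum_{i\in J}\pi_i\le C\alpha^{-3}$. By (5), the variance added at $x$ is
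$$
\sum_{i\in J}(\pi_i^{-1}-1)z_i(x)^2\le f(x)^2/200.
$$
Doing this independently for the two sets $I$ proves the theorem. $\square$

### B.1 Supporting Lemma and Proof

We use two classical inequalities.

- (Esseen, 1966.) If $S$ has characteristic function $\varphi$, then $\sup_a\mathbb P[|S-a|\le t]\le Ct\int_{-1/t}^{1/t}|\varphi(\xi)|\,d\xi$.
- (Kneser, 1956.) Nonempty compact subsets $A,B$ of a circle with normalized Haar measure $\mu$ satisfy $\mu(A+B)\ge\min\{1,\mu(A)+\mu(B)\}$.

**Lemma 2.** Let $Y_1,\dots,Y_n$ be independent, and let $Y_i'$ be an independent copy of $Y_i$. Suppose $\sup_a\mathbb P[|\sum_iY_i-a|\le t]\ge\alpha$, where $t,\alpha>0$. Then there is $k\in[1,C\alpha^{-2}]$ such that $s=t/(\alpha k)$ satisfies
$$
\sum_i\mathbb E\min\{(Y_i-Y_i')^2/s^2,1\}\le Ck.
$$

*Proof.* Let $\varphi_i$ be the characteristic function of $Y_i$, and put
$$
H(\xi)=\sum_i\mathbb E\big[1-\cos\big(\xi(Y_i-Y_i')\big)\big]=\sum_i\big(1-|\varphi_i(\xi)|^2\big).
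$$
The function $H$ is even and continuous, and $\prod_i|\varphi_i|\le e^{-H/2}$. Since $1-\cos v=2\sin^2(v/2)$ and $|\sin|$ is subadditive, Minkowski's inequality shows that $\sqrt H$ is subadditive.

For integers $p\ge1$, let $E_p=\{\xi:|\xi|\le1/t,\ H(\xi)\le p\}$. Writing $|\cdot|$ for Lebesgue measure, Esseen's inequality gives
$$
\alpha\le Ct\sum_{p\ge1}e^{-(p-1)/2}|E_p|.
$$
Since $\sum_ppe^{-(p-1)/2}$ converges, some $E=E_p$ satisfies $|E|\ge cp\alpha/t$.

Let $\ell=\max E\in(0,1/t]$ and $j=\lceil2\ell/|E|\rceil$. As $|E|\le2\ell$, we have $j\le4\ell/|E|$. The image of $E\cap[0,\ell]$ in $\mathbb R/\ell\mathbb Z$ has normalized measure $|E|/(2\ell)$. By Kneser's inequality its $j$-fold sum has full measure. Being compact, that sum is the whole circle.

Thus every $\xi\in[0,j\ell]$ is a sum of $j$ elements of $E\cap[0,\ell]$ plus $i\ell$, for an integer $|i|\le j$. Since $\pm\ell\in E$, subadditivity gives $H(\xi)\le4j^2p$.

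Set $k=j^2p$. Then
$$
1\le k\le\frac{16p}{t^2|E|^2}\le\frac C{\alpha^2},\qquad j\ell\ge\frac{j^2|E|}4\ge\frac{ck\alpha}t=\frac cs.
$$
A further use of subadditivity gives $H\le Ck$ on $[0,1/s]$. The lemma follows by averaging over this interval, because
$$
s\int_0^{1/s}(1-\cos\xi y)\,d\xi=1-\frac{\sin(y/s)}{y/s}\ge\frac17\min\{y^2/s^2,1\}.\qquad\square
$$

## C Proof of Theorem 1: The Cubic Law

**Upper bound.** Let $K=\lceil Cr^{-3}\rceil\ge r^{-3}$ be at least twice the bound on the expected number of features in Theorem 2. Suppose $m$ samples are $r$-shattered. Since $m\le d+1$, we may assume $K<d$ and $m\ge K+1$.

Fix a labeling and apply Theorem 2 to a classifier witnessing it. By Lemma 1(a) and Chebyshev's inequality, $\operatorname{sign}\tilde f$ mislabels each sample with probability at most $1/100$. So it makes more than $m/10$ errors with probability at most $1/10$. It uses more than $K$ features with probability at most $1/2$.

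Hence every labeling is within Hamming distance $m/10$ of one realized by an affine threshold function of $K$ features. A Hamming ball of this radius has at most $2^{m/2}$ elements. The Sauer–Shelah lemma now gives
$$
2^{m/2}\le\Big(\frac{ed}K\Big)^K\Big(\frac{em}{K+1}\Big)^{K+1}.
$$
Therefore $m\le CK\log(2+d/K)$, which proves (a).

**Lower bound.** Let $K_0$ be the constant of Lemma 3, and choose $r_0$ so that $10^{-6}(2r_0)^{-3}\ge K_0$. Under any symmetric distribution, both constant classifiers have LDM at least $1/2$ at the origin. This settles the case $d<2K_0$. Otherwise put
$$
m=\Big\lfloor\frac{\min\{10^{-6}(2r)^{-3},\,d/2\}}{K_0}\Big\rfloor\ge1,\qquad N=K_0m,\qquad\beta=\lfloor\log_2(d/N)\rfloor\ge1.
$$

Take the $m\times N$ matrix $A$ of Lemma 3. Index $N2^\beta\le d$ of the coordinates by pairs $(i,\sigma)\in[N]\times\{\pm1\}^\beta$. For $j\in[m]$ and $l\in[\beta]$, define a sample by
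$$
x^{j,l}_{(i,\sigma)}=A_{ji}\sigma_l,
$$
with all other coordinates zero.

Given labels $y_{jl}$, Lemma 3 provides $v^1,\dots,v^\beta\in\{\pm1\}^N$ with $y_{jl}(Av^l)_j\ge\sqrt N$. Let $w$ be the indicator vector of the $N$ coordinates $(i,(v_i^1,\dots,v_i^\beta))$. Then $w\cdot x^{j,l}=(Av^l)_j$, so $\operatorname{sign}(w\cdot x)$ realizes the labels.

Apply Lemma 4 with $2r$ in place of $r$. There are finitely many pairs of a classifier and a sample, so one small $\eta$ makes all their LDMs at least $2r$. Thus $\mathrm{VC}_r(\mathcal D_\eta)\ge m\beta$.

Finally, $m\ge c\min\{d,r^{-3}\}$ and $\beta\ge\max\{1,\log_2(dr^3)-1\}$. These give $m\beta\ge c\,\Gamma(d,r)$. $\square$

### C.1 Supporting Lemmas and Proofs

The first lemma combines a standard estimate of Kashin (1977) type with the following rounding theorem (Spencer, 1985; Lovász et al., 1986). For $A\in[-1,1]^{m\times N}$ and $p\in[-1,1]^N$, some $v\in\{\pm1\}^N$ satisfies $\|A(v-p)\|_\infty\le C\sqrt m$.

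**Lemma 3.** There is an absolute integer $K_0\ge100$ with the following property. For every $m\geq 1$ and $N=K_0m$, there is $A\in\{\pm1\}^{m\times N}$ such that every $y\in\{\pm1\}^m$ admits $v\in\{\pm1\}^N$ with $y_j(Av)_j\ge\sqrt N$ for all $j$.

*Proof.* Choose the columns $a_i$ independently and uniformly. For a unit vector $\lambda$, Khintchine's inequality gives $\mathbb E|a_i\cdot\lambda|\ge1/\sqrt2$. Symmetrization and contraction, with independent random signs $\epsilon_i$, give
$$
\mathbb E\sup_{\|\lambda\|_2=1}\sum_i\big(\mathbb E|a_i\cdot\lambda|-|a_i\cdot\lambda|\big)\le2\,\mathbb E\Big\|\sum_i\epsilon_ia_i\Big\|_2\le2\sqrt{Nm}\le\frac N5.
$$
So some $A$ satisfies $\|A^{\mathsf T}\lambda\|_1\ge\frac N2\|\lambda\|_2$ for all $\lambda$. The left side is the support function of $A[-1,1]^N$, so this set contains $\frac N{2\sqrt m}y$. Rounding a preimage gives $y_j(Av)_j\ge(K_0/2-C)\sqrt m$. This is at least $\sqrt N$ when $K_0$ is large. $\square$

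Let $\mathcal D_\eta$ be the law of $B+\eta G$. Here $G$ is standard Gaussian, and $B$ is independent of $G$ with i.i.d. coordinates satisfying
$$
\mathbb P[B_i=1]=\mathbb P[B_i=-1]=\frac1{2N},\qquad\mathbb P[B_i=0]=1-\frac1N.
$$

**Lemma 4.** Suppose $8\le N\le\min\{d,10^{-6}r^{-3}\}$. Let $w$ be the indicator vector of a set $T$ of $N$ coordinates, and let $g$ be the classifier with weights $w$ and zero bias. If $x\in[-1,1]^d$ and $|w\cdot x|\ge\sqrt N$, then $L(g,x)\ge r$ under $\mathcal D_\eta$ for all small $\eta>0$.

*Proof.* Note that $r\le1/200$. Suppose the claim fails along a sequence $\eta_n\to0$. Then there are unit vectors $(v_n,b_n)$ whose classifiers $h_n$ satisfy $\rho(h_n,g)\le r$ under $\mathcal D_{\eta_n}$ and $h_n(x)\ne g(x)$. Pass to a subsequence converging to a unit vector $(v,b)$. Then
$$
(v\cdot x+b)(w\cdot x)\le0. \tag{6}
$$

*Sparsity.* Fix a value of $B$ with $w\cdot B=0$ and $v\cdot B+b\ne0$. Then $g(X)=\operatorname{sign}(w\cdot G)$ is a fair sign, while $h_n(X)$ converges to a constant. Hence
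$$
\mathbb P[w\cdot B=0,\ v\cdot B+b\ne0]\le2r. \tag{7}
$$
Let $R=b+\sum_{i\notin T}v_iB_i$. Since $\mathbb P[B_T=0]\ge1/4$, (7) gives $\mathbb P[R\ne0]\le8r<1/2$. As $R$ is symmetric about $b$, it follows that $b=0$ and $\|v\|_2=1$.

Take any $k\le N$ indices $i\notin T$ with $v_i\ne0$. Their contribution to $R$ is nonzero when exactly one of them jumps, which has probability at least $k/(4N)$. By symmetry, each nonzero value of this contribution has probability at most $1/2$. So all its atoms, and therefore all atoms of $R$, have mass at most $1-k/(4N)$. This gives $k\le32rN<N$. Thus $v$ has at most $32rN$ nonzero entries outside $T$.

For distinct $i,j\in T$, the event $\{B_T=e_i-e_j,\ R=0\}$ has probability at least $1/(32N^2)$, and these events are disjoint. By (7), at most $64rN^2$ ordered pairs in $T$ have $v_i\ne v_j$. Hence some value $\gamma$ is shared by all but $64rN\le N/2$ of the entries in $T$. The vector $u=v-\gamma w$ has at most $96rN$ nonzero entries.

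*Euclidean length.* Let $\theta_n$ be the angle between $v_n$ and $w$, for large $n$. Fix a value of $B$ with $B_T=0$. Then $h_n(X)$ is a nondecreasing function of $Z=v_n\cdot G$.

If $\theta_n\le\pi/2$, an optimal predictor of $\operatorname{sign}(w\cdot G)$ from $Z$ is $\operatorname{sign}Z$, with error $\theta_n/\pi$. If $\theta_n>\pi/2$, then $\mathbb E[\operatorname{sign}(w\cdot G)\mid Z]$ is centered and nonincreasing in $Z$. Every nondecreasing predictor then has error at least $1/2$.

Thus $\frac14\min\{\theta_n/\pi,1/2\}\le r$, so $\theta_n\le4\pi r$. In the limit,
$$
\|v-w/\sqrt N\|_2\le4\pi r.
$$
At least $N/2$ entries in $T$ equal $\gamma$, so $|\gamma\sqrt N-1|\le4\sqrt2\,\pi r\le18r$. The triangle inequality gives $\|u\|_2\le31r$.

*Combining the bounds.* By the Cauchy–Schwarz inequality,
$$
|u\cdot x|\le\|u\|_1\le31r\sqrt{96rN}<\tfrac13,\qquad\text{while}\qquad\gamma|w\cdot x|\ge1-18r>\tfrac12.
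$$
So $v\cdot x=\gamma\,w\cdot x+u\cdot x$ has the same strict sign as $w\cdot x$. This contradicts (6). $\square$

## D Proof of Theorem 3: The Threshold Is 1/4

**Part (a).** Suppose $f$ and $f'$ have opposite strict signs at $x$ and the same strict sign at another point. Some convex combination $f_0$ of them vanishes at $x$, and $f_0\not\equiv0$. The classifier $h_{f_0}$ agrees with $h_f$ and $h_{f'}$ wherever they agree, and with exactly one of them elsewhere. By Lemma 1(b),
$$
\rho(h_f,h_{f'})=\rho(h_f,h_{f_0})+\rho(h_{f_0},h_{f'})\ge L(h_f,x)+L(h_{f'},x). \tag{8}
$$

Let $x_1,x_2$ be $r$-shattered, with $f_1$ and $f_2$ witnessing the labels $(+,+)$ and $(-,+)$. By Lemma 1(a), all four values are nonzero. By Lemma 1(b), negating a function does not change its LDM.

Apply (8) to $f_1,f_2$ at $x_1$, and to $f_1,-f_2$ at $x_2$. This gives
$$
1=\rho(h_{f_1},h_{f_2})+\rho(h_{f_1},h_{-f_2})>4r.
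$$

**Part (b).** We prove a stronger statement. Part (b) is the case of the functions $z_j(y)=2y_j-1$.

**Proposition 2.** For $0<r<1/4$ and all large $d$, there is $m\ge c_rd$ with the following property. Let $\mathcal Z$ be any finite set of affine functions on $\{0,1\}^m$, none of which takes the value zero. Then there are a distribution $\mathcal D$ on $\mathbb R^d$, classifiers $g_y$, samples $x_z$ and signs $s_z$ such that
$$
g_y(x_z)=s_z\operatorname{sign}z(y),\qquad L(g_y,x_z)>r\qquad\text{for all }y\in\{0,1\}^m,\ z\in\mathcal Z.
$$

*Proof.* Put $\varepsilon=(1/4-r)/4$ and take $q$ from Lemma 5 below. Let $n$ be the largest multiple of $36$ with $nq\le d+1$. Lemma 5 gives $m>n/10$ and maps $c_b:\{0,1\}^m\to[q]$, with indicator functions $e_{b,a}(y)=\mathbb I[c_b(y)=a]$. For each block $b\in[n]$, the sum $\sum_ae_{b,a}$ is the constant function $\mathbf 1$.

Let $W$ be a real vector space of dimension $d+1$ containing the span of all $e_{b,a}$. It contains $\mathcal Z$. For each $y$, extend evaluation at $y$ to a linear functional $f_y$ on $W$.

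Rescale each $z\in\mathcal Z$ so that $|z(y)|\ge1$ for all $y$. For every set $A$ of at least $\varepsilon n$ blocks, each $z$ is a linear combination of the $e_{b,a}$ with $b\in A$. Fix one such representation for each pair $(z,A)$. Let $\Lambda$ bound the $\ell_1$ norms of their coefficient vectors, and put $K=q(\Lambda+2)$.

*The distribution.* Define a random vector in $W$ by
$$
V=G+\sum_{a=1}^qZ_ae_{b,a},\qquad Z_a=G_ae^{\tau U_a}.
$$
Here $b$ is uniform on $[n]$, $G$ is a fixed nondegenerate centered Gaussian vector in $W$, each $G_a$ is standard normal, and each $U_a$ is uniform on $[1,2]$. All are independent. Each $Z_a$ has a symmetric unimodal density. Choose $\tau$ so large that
$$
\tfrac12\,\mathbb P[|Z_2|>K|Z_1|]\ge\tfrac14-\varepsilon,\qquad\mathbb P[|f_y(G)|\ge|Z_1|]\le\varepsilon\quad\text{for all }y. \tag{9}
$$
This is possible because the left sides tend to $1/4$ and $0$.

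*A flip corrupts almost all blocks.* Fix $y$ and $z$, and let $f\ne0$ be a functional with $f(z)z(y)\le0$. For a block $b$, write
$$
\kappa_b=f(e_{b,c_b(y)}),\qquad\mu_b=\max_{a\ne c_b(y)}|f(e_{b,a})|.
$$
Call the block *intact* if $\kappa_b>K\mu_b$. We claim that fewer than $\varepsilon n$ blocks are intact.

Suppose otherwise, and put $\theta=f(\mathbf 1)$ and $u=f-\theta f_y$. Each intact block gives $\theta>(K-q)\mu_b\ge0$. In such a block, $u(e_{b,a})=f(e_{b,a})$ for $a\ne c_b(y)$, and $\sum_au(e_{b,a})=0$. Hence
$$
|u(e_{b,a})|\le q\mu_b\le\frac{\theta}{\Lambda+1}\qquad\text{for all }a.
$$
Representing $z$ through the intact blocks gives $|u(z)|<\theta$. Then $f(z)=\theta z(y)+u(z)$ has the same strict sign as $z(y)$, a contradiction.

*A corrupted block causes disagreement.* Condition on a block $b$ that is not intact, and write $Z=Z_{c_b(y)}$. Then $f(V)=\kappa_bZ+R$, where $R$ is symmetric and independent of $Z$. The variable $R$ has no atoms, because it contains the independent term $f(G)$.

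If $\kappa_b\le0$, the signs of $f(V)$ and $Z$ differ with probability at least $1/2$.

If $\kappa_b>0$, they differ with probability $\frac12\mathbb P[|R|>\kappa_b|Z|]$. In this case $\mu_b>0$, and $R$ is the sum of some $\pm\mu_bZ_a$ and an independent variable. Shifting a symmetric unimodal density cannot increase the mass of a centered interval. The probability is therefore at least
$$
\tfrac12\,\mathbb P[\mu_b|Z_2|>\kappa_b|Z_1|]\ge\tfrac12\,\mathbb P[|Z_2|>K|Z_1|]\ge\tfrac14-\varepsilon.
$$

By (9), $f_y(V)=Z_{c_b(y)}+f_y(G)$ has the sign of $Z_{c_b(y)}$ except with probability $\varepsilon$. Altogether,
$$
\mathbb P[f(V)f_y(V)<0]\ge(1-\varepsilon)(\tfrac14-\varepsilon)-\varepsilon\ge\tfrac14-3\varepsilon>r. \tag{10}
$$

*Passing to $\mathbb R^d$.* Choose a nonzero functional $\ell$ that vanishes on no $z\in\mathcal Z$, and identify $\{\ell=1\}$ with $\mathbb R^d$. Let $\mathcal D$ be the law of $V/\ell(V)$, which has a density. Put $x_z=z/\ell(z)$, $s_z=\operatorname{sign}\ell(z)$ and $g_y=\operatorname{sign}f_y$.

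The nonzero affine functions on $\{\ell=1\}$ are exactly the restrictions of nonzero functionals on $W$. Rescaling a vector does not change the sign of the product of two functionals at it. Lemma 1(b) and (10) now give $L(g_y,x_z)>r$. $\square$

### D.1 Supporting Lemma and Proof

We use the following case of a theorem of Gallager (1963), with column weight $3$ and row weight $36$. There is $\delta>0$ such that, for all large multiples $n$ of $36$, some $M\in\{0,1\}^{(n/12)\times n}$ has $36$ ones in each row and has every set of at most $\delta n$ columns linearly independent over $\mathbb F_2$.

**Lemma 5.** For every $\varepsilon\in(0,1)$ there is $q=2^{O(1/\varepsilon)}$ such that, for all large multiples $n$ of $36$, there are $m>n/10$ and maps $c_1,\dots,c_n:\{0,1\}^m\to[q]$ with the following property. For every $A\subseteq[n]$ with $|A|\ge\varepsilon n$, the real span of the functions $\mathbb I[c_b(y)=a]$, for $b\in A$ and $a\in[q]$, contains all affine functions of $y$.

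*Proof.* Take $M$ as above. Columns that are independent over $\mathbb F_2$ have an odd maximal minor, so they are independent over $\mathbb R$.

Computed over the reals, $M\omega$ takes at most $37^{n/12}<2^{n/2}$ values on $\omega\in\{0,1\}^n$. Hence it is constant on a set $\mathcal C$ of more than $2^{n/2}$ vectors. Since $\sum_{i\le n/10}\binom ni\le2^{n/2}$, the Sauer–Shelah lemma shows that $\mathcal C$ shatters a set of $m>n/10$ coordinates. For each pattern $y$ on these coordinates, choose an extension $\omega(y)\in\mathcal C$.

Suppose $J\subseteq[n]$ omits at most $\delta n$ coordinates. The omitted columns of $M$ are independent, so on $\mathcal C$ every omitted coordinate is a fixed affine function of $\omega_J$. In particular, $y$ is an affine function of $\omega(y)_J$.

Let $\Delta=\lceil2/(\varepsilon\delta)\rceil$. Form $n$ blocks, each a list of $\Delta$ independent uniform elements of $[n]$. The probability that some collection of at least $\varepsilon n$ blocks misses at least $\delta n$ coordinates is at most $4^ne^{-\varepsilon\delta\Delta n}<1$. Fix blocks for which this does not happen.

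Let $c_b(y)\in\{0,1\}^\Delta$ list the entries of $\omega(y)$ in block $b$, so that $q=2^\Delta$. The indicators of a block span the constants and each of these entries. The claim follows by taking $J$ to be the union of the blocks in $A$. $\square$

### D.2 Proof of Corollary 1

Sherstov (2019, Theorem 1.2) gives reals $a_0,\dots,a_m$ such that $z_v(y)=a_0+\sum_ia_iv_iy_i$ is nonzero for all $v,y\in\{0,1\}^m$, and $F(v,y)=\operatorname{sign}z_v(y)$ has discrepancy $2^{-\Omega(m)}$. That is, some probability distribution $P$ on pairs satisfies
$$
\Big|\sum_{v\in S,\,y\in T}P(v,y)F(v,y)\Big|\le2^{-\Omega(m)}\qquad\text{for all }S,T\subseteq\{0,1\}^m.
$$

Apply Proposition 2 to the functions $z_v$. For maps $\Phi,\Psi$ as in the corollary,
$$
\gamma\le\sum_{v,y}P(v,y)F(v,y)\,\big\langle\Psi(g_y),\,s_{z_v}\Phi(x_{z_v})\big\rangle.
$$
By Grothendieck's inequality, this is at most an absolute constant times the maximum of the same sum with the vectors replaced by signs. Each such sum splits into four rectangles. Hence $\gamma\le2^{-\Omega(m)}$, and $m\ge c_rd$ completes the proof. $\square$

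## E Proof of Proposition 1: Gaussian Scale Mixtures

Let $f(x)=w\cdot x+b$, and again discard features of weight zero. A constant $f$ needs no sparsification. Otherwise put
$$
\sigma^2=\sum_iw_i^2R_i^2,\qquad p_i=\mathbb E\big[w_i^2R_i^2/\sigma^2\big],
$$
so that $\sum_ip_i=1$. For $u(x)=\sum_i\lambda_iw_ix_i$, let $\tau^2=\sum_i\lambda_i^2w_i^2R_i^2$.

Given $R$, we can write $f(X)=b+\sigma Z$ and bound $|u(X)|\le\tau(|Z|+|Z'|)$, with independent standard normal $Z,Z'$. So $|f(X)|\le|u(X)|$ implies
$$
|b+\sigma Z|\le2\tau|Z'|\qquad\text{or}\qquad|b+\sigma Z|\le2\tau|Z|.
$$
The first event has conditional probability at most $C\tau/\sigma$. For $\tau/\sigma\le1/4$, the second is null when $b=0$, and otherwise confines $\log|Z|$ to an interval of length at most $C\tau/\sigma$. Since $\log|Z|$ has a bounded density, the same probability bound holds. For $\tau/\sigma>1/4$ the bound is trivial. Therefore, for an absolute constant $C_2$,
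$$
\mathbb P[|f(X)|\le|u(X)|]\le C_2\,\mathbb E[\tau/\sigma]\le C_2\Big(\sum_i\lambda_i^2p_i\Big)^{1/2}.
$$

If $L(h_f,x)>r$, then Lemma 1(c) and maximization over $\lambda$ give
$$
\sum_i\frac{(w_ix_i)^2}{p_i}\le\frac{C_2^2f(x)^2}{r^2}.
$$
Keep feature $i$ independently with probability $\pi_i=\min\{1,100C_2^2p_i/r^2\}$, and divide its weight by $\pi_i$. This gives the conclusion of Theorem 2 with $Cr^{-2}$ features in expectation. The counting argument at the start of Appendix C, with $K=\lceil Cr^{-2}\rceil$, completes the proof. $\square$
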